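# Tight Time and Space Bounds for Genetic Programming on Boolean Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic programming (GP) evolves programs of variable size, so its runtime depends on how these programs grow. We analyse this dependence for RLS-GP and the (1+1) GP evolving a conjunction of $m$ out of $n$ variables from its complete truth table. For both algorithms and every $m$, we determine the runtime up to constant factors, in probability. Previously no bound was known for the (1+1) GP with $m<n$. The runtime is $\Theta(n\log(m+1))$ for $m\le n/2$, and its maximum over $m$ is $\Theta(n^{4/3}(\log n)^{4/3}/(\log\log n)^{2/3})$. For $m=n$, the evolved program has $n\ln\ln n+O(n)$ leaves. These results also correct the $O(n\log n)$ runtime bound and the linear size bound stated by Lissovoi and Oliveto (2019). Finally, we prove that a linear limit on the tree size gives both algorithms expected runtime $O(n\log n)$ for every $m$.

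## 1. Introduction

Genetic programming (Koza, 1992) searches for a program with a prescribed behaviour by varying syntax trees and keeping those that perform well on a training set. The trees may grow without improving, a phenomenon known as bloat. A complexity analysis of GP must therefore account for space as well as time.

The first runtime analyses concerned problems in which fitness depends on the structure of the tree (Durrett, Neumann, & O'Reilly, 2011). For such problems, Doerr, Kötzing, Lagodzinski, and Lengler (2017) bounded the growth caused by rejected deletions, and Kötzing, Lagodzinski, Lengler, and Melnichenko (2018) showed that bloat can prevent optimisation. Mambrini and Oliveto (2016) turned to Boolean functions. They proved that RLS-GP, which makes one local change per iteration, evolves the conjunction $\mathrm{AND}_n$ of all $n$ variables in $\Theta(n\log n)$ expected iterations.

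The closest work to ours is that of Lissovoi and Oliveto (2019), abbreviated LO below. They extended this runtime bound to the (1+1) GP, which uses a global mutation operator, and stated that its solutions have expected size $\Theta(n)$ (LO, Theorem 10). They also studied $\mathrm{AND}_{n,m}$, where only $m$ variables belong to the target. For RLS-GP they stated a runtime of $O(n\log n)$ with probability $1-o(1)$ (LO, Theorem 23), and they left the (1+1) GP open (LO, Table 1). Later work has treated larger function sets under a size limit (Doerr, Lissovoi, & Oliveto, 2023) and Cartesian GP (Dang, Kalkreuth, & Opris, 2026), with targets that use all variables.

In this paper we prove matching upper and lower bounds on the runtime of both algorithms on $\mathrm{AND}_{n,m}$, for every $m$. Let $k=n-m$. When $k=\Omega(n)$, the $O(n\log n)$ bound holds and extends to the (1+1) GP, and for $m\le n/2$ it improves to $\Theta(n\log(m+1))$. When $k\to\infty$ and $k=o(n)$, it is false, and for $k$ near $n^{2/3}$ the runtime exceeds $n^{4/3}$. The cause is that the trees do not remain of linear size. Even on $\mathrm{AND}_n$ they reach $n\ln\ln n+O(n)$ leaves.

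The following intuition guides the proofs. In a tree with $\lambda n$ leaves, the number of copies of a variable is roughly Poisson with mean $\lambda$. About an $e^{-\lambda}$ fraction of deletions hit a last copy and are rejected, so $\lambda\approx\ln(t/n)$ after $t$ iterations. Growth stops at $e^{\lambda}\approx n/k$, where rejected insertions restore the balance. Removing an unwanted variable takes about $ne^\lambda$ iterations. It turns out that the surviving fraction of unwanted variables falls roughly like $e^{-2\lambda}$ while the tree grows. The runtime is thus $\min\{n\sqrt k,\,n^2/k\}$ up to logarithmic factors.

A similar slowdown is known in physics from the backgammon urn model (Ritort, 1995). Our potential function is a truncated solution of the Stein equation for the Poisson distribution (Chen, 1975). We use it as a corrector, a standard device for averaging over fast variables (see Luczak & Norris, 2013).

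Section 2 defines the setting, and Section 3 analyses a single iteration. Section 4 bounds the tree size, and Section 5 determines the runtime. Section 6 considers a size limit, and Section 7 summarises the results.

## 2. Preliminaries

We use the algorithms of LO with $F=\{AND\}$ and $L=\{x_1,\dots,x_n\}$. The HVL-Prime operator chooses one of three sub-operations uniformly at random:

- An insertion *draws* a uniformly random variable and adds it as a leaf.
- A deletion *removes* a uniformly random leaf.
- A substitution removes a uniformly random leaf and draws a variable to replace it.

The empty tree represents the empty conjunction, and on it the operator always inserts. The shape of a tree plays no role. Only the *count* $j_i$ of leaves labelled $x_i$ matters.

Both algorithms start from the empty tree. In each iteration they apply HVL-Prime $K$ times, and accept the offspring if it is wrong on no more truth table rows than its parent. RLS-GP uses $K=1$, and the (1+1) GP uses $K=1+\mathrm{Poisson}(1)$. **All results below hold for both algorithms.** An iteration is a *single* insertion with probability at least $1/(3e)$, and likewise for the other sub-operations.

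The target of $\mathrm{AND}_{n,m}$ is $x_1\wedge\dots\wedge x_m$, where $1\le m\le n$. These variables are *relevant*, and the other $k=n-m$ are *irrelevant*. We put $q=k/n$, with $1/q=\infty$ if $k=0$. The runtime $T$ is the number of iterations until the tree first computes the target. We let the run continue afterwards.

Consider a tree with $S$ leaves and $v$ distinct variables. Let $d$ be the number of absent relevant variables and $b$ the number of present irrelevant ones. A *singleton* is a leaf that is the only copy of its variable. We write
$$\lambda=S/n,\qquad \zeta=1-v/n,\qquad \rho=(\text{number of singletons})/S\le 1/\lambda .$$

**Proposition 1** (LO, Proposition 18). *The tree is wrong on $2^{n-m}\bigl(1+2^{-b}(2^d-2)\bigr)$ rows.*

We say that the run is in phase I if $d\ge2$, in phase II if $d=1$, and in phase III if $d=0$.

**Observation 2.** *Trees of a later phase are strictly fitter. Within phase I, a larger $v$ is strictly fitter. Within phase II, all trees are equally fit. Within phase III, fitness depends only on $b$, and a smaller $b$ is strictly fitter.*

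*Proof.* In the three phases, $2^{-b}(2^d-2)$ respectively lies in $[2^{m-v-1},2^{m-v})$, equals $0$, and equals $-2^{-b}$. □

A removal is *forbidden* if it hits a singleton in phase I, or a relevant singleton in a later phase. A draw is *forbidden* if it yields an absent variable in phase III. Let $\rho^*$ and $\zeta^*$ be the probabilities that a removal and a draw, respectively, are forbidden in the current tree. Put $\varepsilon=\rho+\zeta^*$. Note that $0\le\rho-\rho^*\le q/\lambda$ and $\zeta^*\le q$.

In phase III, one irrelevant variable may replace another. To track this, we give each present irrelevant variable a *slot* when the phase begins. A variable that enters the tree takes a slot vacated in the same iteration, which is possible because $b$ cannot increase. A slot that is not taken over stays empty. The count of a slot is that of its variable, or $0$ if it is empty.

### 2.1 Runtime Analysis Tools

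The letters $c$ and $C$ denote positive constants that may change from line to line, and $\tilde O$ hides powers of $\ln n$. We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$".

**Theorem 3** (Additive and multiplicative drift; He & Yao, 2001; Doerr, Johannsen, & Winzen, 2012). *Let $X_t\ge0$ be a process absorbed at $0$. If its conditional expected decrease is at least $a>0$ whenever $X_t>0$, then it reaches $0$ in expected time at most $E(X_0)/a$. If this decrease is at least $aX_t$, then $E(X_t)\le e^{-at}E(X_0)$.*

Except when bounding the expectations in Theorems 11 and 15, we consider only the first $N=n^{1.4}$ iterations and replace $K$ by $\min\{K,\lfloor\ln n\rfloor\}$. W.o.p. this does not change the run.

Let $h=2E(K)/(3n)$, so $2/(3n)\le h\le4/(3n)$. Iteration $t$ takes place at *time* $s=ht$. Integrals over time stand for $h$ times the corresponding sums. The drift of a quantity $X$ is
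$$\mathcal DX=E(X_{t+1}-X_t\mid\text{history})/h .$$

Call $X$ *slow* if an iteration changes it by $\tilde O(1/n)$. By Azuma's inequality and a union bound, w.o.p.
$$X(s_2)-X(s_1)=\int_{s_1}^{s_2}\mathcal DX\,ds+O\bigl(n^{-0.48}\sqrt{s_2-s_1}\bigr)\quad\text{for all }s_1<s_2\le hN. \tag{1}$$
The error is always $O(n^{-1/4})$. If $X$ is slow only on some set of trees, (1) holds for the intervals spent in that set.

This gives a *barrier argument*. If $X$ is negative at some time, and $\mathcal DX\le0$ whenever $0\le X\le1$, then w.o.p. $X\le O(n^{-1/4})$ from that time on. To see this, apply (1) from the most recent time at which $X$ became non-negative.

A tree is *regular* if $\lambda\le\frac12\ln n$ and all counts are at most $\ln^2n$. Lemma 8 shows that w.o.p. all trees of the run are regular. Whenever a drift or martingale argument uses bounds that hold w.o.p., we stop the process at their first violation rather than condition on them.

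## 3. The Effect of a Single Iteration

We first compute how the size and the individual counts change.

**Lemma 4.** *Consider a regular tree with $\lambda\ge1/2$.*

*(a) There is $\gamma\in[1/(2e),1]$ with $\gamma=1-O(\varepsilon)$ such that*
$$\mathcal D\lambda=\tfrac\gamma2(\rho^*-\zeta^*)+O(\rho\zeta)+\tilde O(1/n).$$

*(b) Let $j\ge1$ be the count of a variable or slot. Up to errors $\tilde O(n^{-2})$, it rises by one with probability $\beta h$, falls by one with probability $\beta'hj/\lambda$, and otherwise stays unchanged. Here $\beta\in[1/(4e),1]$, $\beta=1-O(\varepsilon)$ and $\beta'\in[0,1]$. If $j\ge2$ or the count belongs to a slot, then $\beta'=1-O(\varepsilon)$.*

*Proof.* Call a mutation *simple* if no variable is involved in more than one of its draws and removals. We compare the real mutation with an idealised one, whose removals pick leaves of the parent independently and uniformly.

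In both models, each draw or removal involves a given variable with conditional probability $\tilde O(1/n)$. Hence a mutation is non-simple with probability $\tilde O(1/n)$. It is non-simple and involves a given variable with probability $\tilde O(n^{-2})$. All intermediate sizes are $S+O(K)$, so each simple mutation has the same probability in both models up to a factor $1+\tilde O(1/n)$. We may therefore compute in the idealised model, where the sub-operations are independent given $K$.

(a) By Observation 2, a simple mutation is accepted exactly when nothing in it is forbidden, except possibly when it both removes a singleton and draws an absent variable. This exception affects the expected change of $S$ by $O(E(K^3)\rho\zeta)$.

Let $p\ge1-\varepsilon$ be the probability that a sub-operation contains nothing forbidden. Mutations with nothing forbidden contribute
$$E(Kp^{K-1})\cdot\frac{(1-\zeta^*)-(1-\rho^*)}{3}$$
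to the expected change of $S$. Dividing by $nh$ gives the claim with $\gamma=E(Kp^{K-1})/E(K)$.

(b) In expectation the variable is drawn $h$ times and removed $hj/\lambda$ times. Given $K$ and one such event, the other draws and removals include a singleton removal or a forbidden draw with probability $O(K\varepsilon)$. If they do not, a simple mutation is accepted, provided the event itself is not forbidden. A simple mutation can hand over a slot only by exchanging two singletons, which leaves its count unchanged. Finally, single insertions give $\beta\ge1/(4e)$. □

In such a tree, the product of the change of a slow quantity and the change of one count has expected absolute value $\tilde O(n^{-2})$. By Taylor's theorem, the product rule and the chain rule in slow quantities thus hold for $\mathcal D$ up to $\tilde O(1/n)$, for functions whose values and first two derivatives are $\tilde O(1)$. By regularity this error is $o(\lambda^{-2}e^{-\lambda})$, and we absorb it into the other error terms.

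We next define the potential. For $\lambda>0$ let $w=1-e^{-3\lambda}$ and
$$g_\lambda(j)=\lambda\int_0^w u^je^{-\lambda u}\,du,\qquad G_\lambda(j)=\sum_{i=1}^{j-1}g_\lambda(i),$$
so that $G_\lambda(0)=G_\lambda(1)=0$.

**Lemma 5.** *Let $\lambda\ge1$. Then $g_\lambda$ is decreasing, $g_\lambda(0)\le1$, $g_\lambda(1)=(1-O(\lambda^{-2}))/\lambda$, $g_\lambda(2)\le2\lambda^{-2}$, and*
$$g_\lambda(j)-\frac j\lambda\, g_\lambda(j-1)=-w^je^{-\lambda w}\qquad(j\ge1). \tag{2}$$
*Uniformly in $j\ge2$, we have $G_\lambda(j)=1/\lambda+O(\lambda^{-2})$, $\partial_\lambda G_\lambda(j)=O(\lambda^{-2})$ and $\partial^2_\lambda G_\lambda(j)=O(j^2)$.*

*Proof.* Integration by parts gives (2). The other claims on $g_\lambda$ follow from $u\le 1$, $g_\lambda(0)=1-e^{-\lambda w}$ and $g_\lambda(j)\le j!/\lambda^j$.

Write $G_\lambda(j)=\lambda\int_0^wP(u)e^{-\lambda u}du$, where $P(u)=u+\dots+u^{j-1}$ satisfies $u\le P(u)\le u/(1-u)$. Then
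$$\partial_\lambda G_\lambda(j)=\int_0^wP(u)(1-\lambda u)e^{-\lambda u}du+3(1-w)P(w)\lambda e^{-\lambda w}.$$
The boundary term, and the parts of both integrals with $u\ge1/2$, are $O(\lambda^2e^{-\lambda/2})$. For $u\le1/2$ we have $P(u)\le u+2u^2$, which gives the bounds on $G_\lambda$ and $\partial_\lambda G_\lambda$. Differentiating again, with $P\le j$ and $P'\le j^2$, gives the last bound. □

For $j\ge2$, both terms on the left of (2) are $O(\lambda^{-2})$. Also $\mathcal D\lambda=O(\varepsilon)+\tilde O(1/n)$. So in a regular tree with $\lambda\ge1$, Lemma 4 gives
$$\mathcal DG_\lambda(j)=-w^je^{-\lambda}+O\bigl(\lambda^{-2}(\varepsilon+e^{-\lambda})\bigr)\qquad(j\ge2), \tag{3}$$
where the drift accounts for the changes of both $j$ and $\lambda$.

Now let $U=\frac1n\sum_iG_\lambda(j_i)$. This quantity is slow and is $O(1/\lambda)$. Each of the $\lambda\rho n$ singletons contributes $\beta g_\lambda(1)/n$ to its drift, and absent variables contribute only to the error. For the other $(1-\zeta-\lambda\rho)n$ variables we use (3), together with $1-je^{-3\lambda}\le w^j\le1$ and $\sum_i j_i=\lambda n$. This yields
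$$\mathcal DU=\beta\rho-(1-\zeta)e^{-\lambda}+O\bigl(\lambda^{-2}(\varepsilon+e^{-\lambda})\bigr), \tag{4}$$
again with $\beta\ge1/(4e)$ and $\beta=1-O(\varepsilon)$.

When constant factors in a rate do not matter, we fix the parameter. For $\Lambda\ge1$, let $f_\Lambda(0)=0$ and
$$f_\Lambda(j)=1+G_\Lambda(j)+e^{-3\Lambda}j\quad(j\ge1),\qquad \Psi_\Lambda=\sum_{i>m}f_\Lambda(j_i)\ge b.$$

**Lemma 6.** *There are constants $c,C_0,C_1$ such that $\mathcal Df_\Lambda(j)\le-ce^{-\Lambda}f_\Lambda(j)$ in each of the following cases.*

*(a) The tree is arbitrary, $\Lambda\ge C_0\lambda$, and $j$ is the count of a slot or of a variable with at least two copies.*

*(b) The tree is regular, $\lambda+C_1(1+\lambda\zeta)\le\Lambda\le\frac12\ln n$, and $j$ is the count of a slot.*

*In phase III, either condition therefore gives $\mathcal D\Psi_\Lambda\le-ce^{-\Lambda}\Psi_\Lambda$.*

*Proof.* Empty slots are trivial, so let $j\ge1$. Put $\alpha=e^{-3\Lambda}$ and $\Delta(j)=f_\Lambda(j+1)-f_\Lambda(j)$. These increments are positive and decreasing. By (2),
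$$\Delta(j)-\frac j\Lambda\Delta(j-1)\le-(1-\alpha j)e^{-\Lambda}+\alpha\Bigl(1-\frac j\Lambda\Bigr)\le-\frac{e^{-\Lambda}}2(1+\alpha j)\le-ce^{-\Lambda}f_\Lambda(j). \tag{5}$$

(a) The increase of the count is at most the number of draws of its variable plus the number of pairs of equal draws. The second term covers the handover of a slot. The expected increase is thus $O(1/n)$. A single deletion lowers the count with probability at least $j/(3eS)$. By concavity,
$$\mathcal Df_\Lambda(j)\le C\Delta(j)-\frac{j}{4e\lambda}\Delta(j-1),$$
and (5) applies if $C_0=4eC$.

(b) Fix a large constant $A$, and take $C_1\ge AC_0$. If $\lambda\le A$ or $\zeta\ge1/A$, then (a) applies. Otherwise $\varepsilon\le2/A$, and in Lemma 4(b) we have
$$\lambda\beta/\beta'\le\lambda+C\lambda\varepsilon\le\lambda+C(1+\lambda\zeta)\le\Lambda$$
for large $C_1$. Hence $\mathcal Df_\Lambda(j)$ is at most $\beta$ times the left side of (5), plus $\tilde O(1/n)=o(e^{-\Lambda})$. □

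## 4. Space Complexity of RLS-GP and the (1+1) GP

We begin with the duration of the first two phases.

**Lemma 7.** *(a) For $0\le y\le\ln n$, phase III begins by time $C(\ln(m+1)+y)$ with probability at least $1-Ce^{-y}$.*

*(b) If $m\ge n/2$, then w.o.p. $d\ge\sqrt n$ throughout the first $(n\ln n)/12$ iterations.*

*Proof.* (a) Within phase I, $v$ never decreases, and it increases with probability at least $\zeta/(3e)$. By a Chernoff bound, w.o.p. either $v\ge n/2$ or the phase has ended after $20n$ iterations.

A present variable can vanish only if a specified one of its leaves is removed. In phase I, acceptance also requires that an absent variable is drawn. So for $S\ge n/2$,
$$\Pr(\text{a given variable vanishes})=O(1/S),\quad\text{and it is }O(\zeta/S)\text{ in phase I.} \tag{6}$$
Let $X=d+Bm\zeta$ during phase I, and $X=0$ afterwards. Single insertions reduce $X$ by at least $X/(3en)$ in expectation. By (6), vanishing variables raise it by $O(m\zeta/n)$. For a large constant $B$, the net decrease is at least $X/(6en)$. Since $2\le X\le(1+B)m$ in phase I, Theorem 3 bounds the length of this phase as required. Phase II ends with probability at least $1/(3en)$ in each iteration.

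(b) W.o.p. these iterations make at most $(n\ln n)/4$ draws. That many draws miss at least $n^{3/4}/3$ relevant variables in expectation. Changing one draw changes this number by at most one, so Azuma's inequality completes the proof. □

The next upper bound on the size holds for every $m$.

**Lemma 8.** *W.o.p. all trees are regular and $\lambda(s)\le\ln(1+s)+C$ at all times. Moreover, w.o.p., if the run is in phase III with $\zeta\ge z>0$ at time $s_1$, then $\lambda\le\ln(1/z)+C$ from time $s_1+C(1+\lambda(s_1))/z$ on.*

*Proof.* Stop the run at the first irregular tree. Lemma 4(a) gives $\mathcal D\lambda\le C\rho-\zeta^*/(4e)+\tilde O(1/n)$. Let $X=\lambda-BU$ for a large constant $B$. By (4), whenever $\lambda$ exceeds a suitable constant,
$$|X-\lambda|\le1\qquad\text{and}\qquad \mathcal DX\le Ce^{-\lambda}-\zeta^*/20 .$$
The barrier argument for $X-\ln(1+s)-C'$, with $C'$ large, gives the first bound on $\lambda$.

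In phase III, $\zeta^*=\zeta$ never decreases. After time $s_1$ we thus have $\mathcal DX\le-z/40$ whenever $X\ge\ln(1/z)+C'$. By (1), $X$ falls below this level within the stated time, and the barrier argument prevents it from rising more than $o(1)$ above it again.

It remains to show that the run is not stopped. The first bound gives $\lambda\le0.4\ln n+C$. For a variable with count $j$, the expected change of $2^j$ is at most $2^j\bigl(E((1+1/n)^K)-1\bigr)\le C2^j/n$. If $j\ge2$, single deletions subtract at least $2^{j-1}j/(3eS)$. So the expected change is non-positive for $j\ge C\ln n$ and is at most $n^{O(1)}$ otherwise. Hence $E(2^j)\le n^{O(1)}$ at the end of the stopped run. By Markov's inequality and a union bound, w.o.p. no count then exceeds $\ln^2n$. □

For sharper estimates we need to know that rejections are rare. Define
$$\eta=\lambda^{-2}+q,\qquad \nu=q(q+1/\lambda),\qquad \mathcal E=\lambda^{-2}(\rho+e^{-\lambda})+\nu .$$

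**Lemma 9.** *W.o.p., at all times with $\lambda\ge1$,*
$$\rho+\zeta=O(\eta),\qquad \mathcal D\lambda=\tfrac12(\rho-\zeta^*)+O(\mathcal E),\qquad \mathcal DU=\rho-e^{-\lambda}+O(\mathcal E). \tag{7}$$

*Proof.* Let $Q=\frac1n\sum_i2^{-j_i}\le1$ and $a=1/(8e)$. Single insertions and Lemma 4(b) give $\mathcal D2^{-j}\le(-a+j/\lambda)2^{-j}+\tilde O(1/n)$. The only exception is that the term $-a$ is missing for the at most $k$ absent variables in phase III. Separating the counts above and below $a\lambda/2$ gives
$$\mathcal DQ\le-\tfrac a2Q+aq+O(\lambda^{-3}).$$
Let $X=Q-2q-B\lambda^{-2}$. If $X\ge0$, then $\lambda\ge\sqrt B$, and $\mathcal DX\le-\frac a2B\lambda^{-2}+O(B\lambda^{-3})<0$ for a large constant $B$. The barrier argument yields $Q=O(\eta)$. Since $\zeta\le Q$ and $\rho\le2Q/\lambda$, the first claim follows.

The other two follow from Lemma 4(a) and (4), using $\rho-\rho^*\le q/\lambda$ and $\eta(\rho+e^{-\lambda}+q)=O(\mathcal E)$. □

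We can now show that the tree does grow.

**Theorem 10.** *Let $m\ge n/2$. W.o.p., at all times $1\le s\le hN$,*
$$\ln\min\{s,1/q\}-C\le\lambda(s)\le\ln s+C .$$

*Proof.* The upper bound is Lemma 8. For the lower bound we may assume that $q$ is below a small constant, since otherwise it is trivial.

We first show that $\lambda$ exceeds any given constant $A$ within constant time. By Lemma 7 and its proof, after $20n$ iterations we have $\lambda\ge1/2$, and $d\ge\sqrt n$ holds until time $\Omega(\ln n)$. Consider an interval of length $r$ within this period on which $\lambda\le A$. There $\mathcal D\zeta\le-c\zeta$, so $\int\zeta=O(1)$ by (1). Lemma 4(a) gives $\mathcal D\lambda\ge c\rho-C\zeta-\tilde O(1/n)$, so $\int\rho=O(1)$ as well.

Fix a constant $\Lambda\ge C_0A$, and consider the bounded slow quantity $\frac1n\sum_if_\Lambda(j_i)$. By Lemma 6(a), each term with $j_i\ge2$ has drift at most $-c$. The other terms have drift $O(1)$ and form a fraction $\zeta+\lambda\rho$ of all terms. So (1) gives $cr\le C+C\int(\zeta+A\rho)$, and $r$ is bounded by a constant depending only on $A$.

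Now let $X=\lambda-U/4$. By (7), there is a constant $A_0$ such that $|X-\lambda|\le1$ and $\mathcal DX\ge e^{-\lambda}/8-Cq$ whenever $\lambda\ge A_0$. Put
$$y(s)=\max\{A_0+2,\ \ln\min\{s,1/q\}-C'\}.$$
For large $C'$, the first step with $A=A_0+3$ shows that $X>y$ at some time $O(1)$. Whenever $0\le y-X\le1$, we have $\mathcal DX\ge e^{-y-1}/8-Cq\ge\mathcal Dy$, because $q$ is small and $C'$ is large. The barrier argument for $y-X$ completes the proof. □

On $\mathrm{AND}_n$ this determines the size of the solution, including the leading constant.

**Theorem 11.** *On $\mathrm{AND}_n$, the first optimal tree has $n\ln\ln n+O(n)$ leaves, both with probability $1-O(n^{-10})$ and in expectation.*

*Proof.* Here $d$ never increases, and Theorem 3 gives $\Pr(T>t)\le ne^{-t/(3en)}$. Together with Lemma 7(b), this shows $(n\ln n)/12\le T\le Cn\ln n$ with probability $1-O(n^{-10})$. Theorem 10 with $q=0$ gives the first claim.

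The final size is at most the total number of sub-operations, so its $L^2$ norm is at most $\sum_t\|K\|_2\Pr(T\ge t)^{1/2}=O(n\log n)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectation. □

These results contradict LO's Lemma 22 and the (1+1) GP part of their Theorem 10. Both proofs set aside the variables with few copies and compare the remaining size with a fair random walk. However, deletions keep creating new singletons, and by Lemma 4(a) these keep giving the size a positive drift. LO's size bound for strict selection is unaffected.

## 5. Time Complexity on $\mathrm{AND}_{n,m}$

We now state the main result. Let $k^*=(n\ln\ln n/\ln^2n)^{2/3}$ and
$$\tau(n,m)=\begin{cases}
n\ln(m+1)&\text{if }k=0\text{ or }k\ge n/2,\\[1mm]
n\sqrt k\,\ln n\,\Bigl(1+\dfrac{\ln k}{\ln\ln n}\Bigr)&\text{if }1\le k\le k^*,\\[3mm]
\dfrac{n^2}{k}\ln\dfrac{2k}{k^*}&\text{if }k^*<k<n/2 .
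\end{cases}$$

**Theorem 12.** *For every $\delta>0$ there are constants $c_\delta,C_\delta>0$ such that, for all sufficiently large $n$ and all $1\le m\le n$, both RLS-GP and the (1+1) GP on $\mathrm{AND}_{n,m}$ satisfy*
$$\Pr\bigl(c_\delta\,\tau(n,m)\le T\le C_\delta\,\tau(n,m)\bigr)\ge1-\delta .$$
*Moreover, if $k=\Omega(n)$, then $T=O(n\log n)$ with probability $1-o(1)$.*

The order of $\tau$ is largest at $k=\Theta(k^*)$, where it is $n^{4/3}(\ln n)^{4/3}/(\ln\ln n)^{2/3}$. Also $\tau=\omega(n\log n)$ whenever $k\to\infty$ and $k=o(n)$, so LO's Theorem 23 fails throughout this range.

For the proof, put
$$R=\frac{\sqrt k\,\ln n}{\ln\ln n},\qquad x=qR\ln R,\qquad\varphi(\lambda)=\frac{e^\lambda}{\lambda}.$$
Since $x=(k/k^*)^{3/2}\ln R/\ln n$, we have
$$\tau=\Theta\bigl((n/q)\ln(1+x)\bigr)\qquad\text{for }1\le k<n/2. \tag{8}$$

### 5.1 Survival of Irrelevant Variables

The next lemma relates the removal of irrelevant variables to the growth of the tree. Informally, a slot survives with probability proportional to $\varphi(\lambda)^{-2}\exp(-\int\zeta)$.

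**Lemma 13.** *Consider regular trees in phase III that satisfy (7), with $q$ and $1/\lambda$ below a sufficiently small constant. For each slot there are quantities $M^-$ and $M^+$, equal to $0$ if the slot is empty and to $\Theta(\varphi(\lambda)^2)$ otherwise, such that*
$$\mathcal DM^-\ge-2qM^-,$$
*and, if $\lambda\ge\frac34\ln\ln n$,*
$$\mathcal DM^+\le(-\zeta+C\nu)M^+ .$$
*An iteration changes $M^\pm$ by $O(M^\pm)$, and by only $\tilde O(M^\pm/n)$ if it does not involve the variable of the slot.*

*Proof.* Let $j$ be the count of the slot. For a constant $A$, define $f^\pm=1\pm A\eta+G_\lambda(j)$ if $j\ge1$, and $f^\pm=0$ otherwise. We may assume $A\eta\le1/2$. We claim that for $j\ge1$,
$$\frac{\mathcal Df^-}{f^-}\ge-\Bigl(1-\frac1\lambda\Bigr)e^{-\lambda}-O(\mathcal E),\qquad \frac{\mathcal Df^+}{f^+}\le-\Bigl(1-\frac1\lambda\Bigr)e^{-\lambda}+O(\mathcal E), \tag{9}$$
where the second inequality assumes $\lambda\ge\frac34\ln\ln n$.

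For $j=1$, Lemmas 4 and 5 and $\varepsilon=O(\eta)$ give
$$\mathcal Df^\pm=(1-O(\varepsilon))g_\lambda(1)-(1-O(\varepsilon))\frac{1\pm A\eta}\lambda+O(A\lambda^{-3}\varepsilon)+\tilde O(1/n)=\frac{\mp A\eta+O(\eta)}\lambda .$$
The last implied constant does not depend on $A$, since $A\eta\le1/2$. Fix $A$ large. Then $\mathcal Df^-\ge0$ and $\mathcal Df^+\le-\lambda^{-3}\le-e^{-\lambda}f^+$, which proves (9) in this case.

For $j\ge2$, we have $1/f^\pm=1-1/\lambda+O(\eta)$, and (3) gives $\mathcal Df^\pm=-w^je^{-\lambda}+O(\mathcal E)$. The first inequality follows from $w^j\le1$. The second follows from $w^j\ge1-e^{-3\lambda}\ln^2n\ge1-e^{-\lambda/3}$.

Next consider the slow quantities
$$\Phi=2\lambda-2\ln\lambda-\Bigl(1-\frac1\lambda\Bigr)U,\qquad J=\frac4\lambda+\frac U{\lambda^2}.$$
By (7), with $\zeta^*=\zeta\le q$,
$$\mathcal D\Phi=\Bigl(1-\frac1\lambda\Bigr)(2\mathcal D\lambda-\mathcal DU)+O(\mathcal E)=\Bigl(1-\frac1\lambda\Bigr)e^{-\lambda}-\zeta+O(\mathcal E),$$
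$$\mathcal DJ=-\lambda^{-2}(\rho+e^{-\lambda})+O(\lambda^{-2}\mathcal E+\nu)\le-\mathcal E/2+O(\nu).$$
Set $M^\pm=f^\pm\exp(\Phi\pm BJ)$. In $\mathcal DM^\pm/M^\pm$, the term $(1-1/\lambda)e^{-\lambda}$ of $\mathcal D\Phi$ cancels the one in (9). For a large constant $B$, the term $\pm B\,\mathcal DJ$ absorbs the errors $O(\mathcal E)$ up to $O(\nu)$. Therefore
$$\mathcal DM^+/M^+\le-\zeta+C\nu,\qquad \mathcal DM^-/M^-\ge-\zeta-C\nu\ge-2q .$$
The remaining claims hold because $f^\pm=\Theta(1)$ for $j\ge1$, and $\Phi\pm BJ=2\ln\varphi(\lambda)+O(1)$ is slow. □

Below, $s_0$ is the time at which phase III begins, and $\lambda_0=\lambda(s_0)$. For $m\ge n/2$, Lemma 7 gives $s_0=\Theta(\ln n)$ with probability $1-o(1)$. On this event, Theorem 10 gives
$$k\,\varphi(\lambda_0)^2=\Theta(R^2)\qquad\text{if }1\le k\le n/\ln n. \tag{10}$$

### 5.2 Lower Bound

*Proof of the lower bound in Theorem 12.* Every relevant variable has to be drawn. Consider $an\ln(m+1)$ draws, where $a\le1/4$. The number of relevant variables missed has mean at least $m/\sqrt{m+1}$. Its variance is at most its mean, by pairwise negative correlation. Also, $x_1$ is drawn with probability at most $a\ln(m+1)$. So all relevant variables are drawn with probability at most
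$$\min\{\sqrt{m+1}/m,\ a\ln(m+1)\},$$
which tends to $0$ with $a$, uniformly in $m$. An iteration makes at most two draws in expectation, so Markov's inequality gives $T\ge c_\delta n\ln(m+1)$ with probability at least $1-\delta/2$.

It remains to treat $0<q\le q_\delta$, where $q_\delta$ is a small constant of our choice.

*Most irrelevant variables are present at time $s_0$.* Let $s_1=\sqrt{\ln n}$. By Theorem 10, $\lambda\ge\ln(1/q_\delta)-C$ from time $s_1$ on. With probability $1-o(1)$, a given irrelevant variable is added by a single insertion during $[s_1,2s_1]$, which w.o.p. lies in phase I.

By Theorem 3, $E(\zeta(s)\mathbf 1_{\text{phase I}})\le e^{-cs}$. So by (6), the variable vanishes in a later iteration of phase I with probability $O(\int_{s_1}^\infty e^{-cs}ds)=o(1)$. Phase II lasts $O(n)$ iterations in expectation, so by (6) the variable vanishes there with probability $O(1/\ln(1/q_\delta))$. By Markov's inequality, for small $q_\delta$ there are at least $k/2$ slots with probability at least $1-\delta/4$.

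*Some slot survives for long.* Fix a time $s_*$, and condition on a history up to $s_0\le s_*$ that yields at least $k/2$ slots. By Lemma 13, the quantity $Z_i=e^{3qs}M_i^-$ of slot $i$ is a non-negative submartingale. Their sum $Z$ starts at a value $z_0\ge ck\varphi(\lambda_0)^2$. Up to time $s_*$, Theorem 10 gives
$$Z_i\le\Gamma:=Ce^{3qs_*}(s_*/\ln s_*)^2 .$$
Stop when $Z=0$, when $Z\ge2z_0$, or at time $s_*$. Then $Z=O(z_0)$ throughout, so $\sum_iZ_i^2=O(\Gamma z_0)$.

Write $\Delta$ for the change in one iteration, and take expectations conditional on the history. The submartingale property gives $E((\Delta Z_i)^2)\le E(\Delta(Z_i^2))$. An iteration involves one given variable with probability $\tilde O(1/n)$, and two given variables with probability $\tilde O(n^{-2})$. So by Lemma 13, $E|\Delta Z_i\Delta Z_{i'}|=\tilde O(n^{-2})Z_iZ_{i'}$ for $i\ne i'$.

The function $\psi(z)=\max\{z_0-z,0\}^2$ satisfies $\psi'\le0$ and $\psi(z+u)\le\psi(z)+\psi'(z)u+u^2$. Hence
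$$E(\Delta\psi(Z))\le E((\Delta Z)^2)\le E\Bigl(\Delta\sum_iZ_i^2\Bigr)+\tilde O(n^{-2})z_0^2 .$$
Summing over at most $N$ iterations and dividing by $\psi(0)=z_0^2$, we find that all slots are empty by time $s_*$ with probability at most
$$\frac{Ce^{3qs_*}(s_*/\ln s_*)^2}{k\,\varphi(\lambda_0)^2}+o(1). \tag{11}$$

If $k\le n^{0.9}$, take $s_*=(a/q)\ln(1+x)$ with a constant $a\le1/3$. For large $n$ we have $s_*\ge ca\min\{R\ln R,1/q\}\ge R^{0.1}$. By (10), the bound (11) is at most
$$Ca^2(1+x)^{3a}\,\frac{\ln^2(1+x)}{x^2}+o(1)\le Ca^2+o(1),$$
which is below $\delta/8$ for small $a$.

If $k>n^{0.9}$, take $s_*=(\ln n)/(10q)$. Then the first term of (11) is $\tilde O(n^{0.3+0.2-0.9})=o(1)$.

In both cases $s_*/h=\Omega(\tau)$ by (8). □

### 5.3 Upper Bound

We first show that a constant fraction of the irrelevant variables is removed early.

**Lemma 14.** *There are constants $c$ and $\ell_0$ with the following property. Let $k\ge n^{0.55}$ and $\ell_0\le\ell\le\ln^2n$, and suppose that $\ell\ge\ln n$ or $k\ge n/2$. W.o.p., if $s_0\le\ell$, then $\zeta\ge cq$ from time $4\ell$ on.*

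*Proof.* Up to time $4\ell$, Lemma 8 gives $\lambda\le\ln\ell+C$. Let $\Lambda=\ln\ell+C'$ for a large constant $C'$.

If $\zeta<1/\ln\ell$ throughout $[\ell,2\ell]$, then the condition of Lemma 6(b) holds on this interval. Otherwise Lemma 8 gives $\lambda\le\ln\ln\ell+C$ from time $2\ell+C\ln^2\ell\le3\ell$ on, and the condition holds on $[3\ell,4\ell]$. In either case, $\mathcal D\Psi_\Lambda\le-cb/\ell$ on an interval of length $\ell$.

If $b$ falls below $k/2$, we are done. Otherwise (1), applied to $\Psi_\Lambda/n$, shows that $\Psi_\Lambda$ decreases on this interval by at least $ck/2-\tilde O(n^{0.52})\ge c'k$. The constant $c'$ does not depend on $\ell_0$.

We also have $\Psi_\Lambda\le k+O(k/\Lambda)$. Indeed, $G_\Lambda=O(1/\Lambda)$. The linear terms sum to at most $e^{-3\Lambda}k\ln^2n\le k/\ell$ if $\ell\ge\ln n$, and to at most $2k\lambda e^{-3\Lambda}$ if $k\ge n/2$.

For large $\ell_0$, the interval therefore ends with $b\le\Psi_\Lambda\le(1-c'/2)k$. The claim follows because $\zeta=(k-b)/n$ never decreases in phase III. □

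*Proof of the upper bounds in Theorem 12.* For $k=0$, use Lemma 7(a). Otherwise we distinguish three cases.

*Case 1: $1\le k\le n/\ln n$.* Let $s^*=(A/q)\ln(1+x)$ for a large constant $A$. With probability $1-o(1)$ we have $s_0\le s^*$, (10) holds, and $\lambda\ge\ln\ln n-C$ throughout phase III. In particular, $\nu=o(q)$. By Lemma 13,
$$Y=\exp\Bigl(\int_{s_0}^s(\zeta-C\nu)\Bigr)\sum_iM_i^+$$
is a non-negative supermartingale. By (10), it starts at $O(R^2)$.

At time $s^*$ the integral is at least $cqs^*-C$. For $k\ge n^{0.55}$ this follows from Lemma 14 with $\ell=C\ln n$, since $q\ln n\le1$. For smaller $k$ it follows from $qs^*=o(1)$.

Let $u=\min\{s^*,1/q\}$. If some slot is non-empty at time $s^*$, then Theorem 10 gives $Y\ge c(1+x)^{cA}(u/\ln u)^2$. We have $\ln u\le2\ln R$ and $qu=\min\{A\ln(1+x),1\}$. Markov's inequality thus gives
$$\Pr(hT>s^*)\le\frac{Cx^2(1+x)^{-cA}}{\min\{A\ln(1+x),1\}^2}+o(1)\le\frac C{A^2}+o(1).$$
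For the last step, use $x\le2\ln(1+x)$ if $A\ln(1+x)\le1$, and $(1+x)^{cA}\ge(cAx/2)^2$ otherwise. By (8), a large $A$ proves the claim.

*Case 2: $k>n/\ln n$.* Apply Lemma 7(a), then Lemma 14 with $\ell=C\ln n$, and then Lemma 8. With probability $1-o(1)$, from time $O((\ln n)/q)$ on, the run is in phase III and $\lambda\le\ln(1/q)+C$. Since $\zeta\le q$, this implies $\lambda\zeta=O(1)$.

Lemma 6(b) with $\Lambda=\ln(1/q)+C'$ now gives $\mathcal D\Psi_\Lambda\le-cq\Psi_\Lambda$. We have $\Psi_\Lambda=O(n)$, and $\Psi_\Lambda\ge1$ until the optimum is found. By Theorem 3, $T=O((n/q)\ln n)$ with probability $1-o(1)$. This proves the last statement of the theorem. It also gives $T=O(\tau)$ if $m>n^{1/3}$.

*Case 3: $m\le n^{1/3}$.* Repeat the argument of Case 2 with $\ell=A\ln(m+1)$, where $A$ depends on $\delta$. With probability at least $1-\delta/8$, from time $O(\ell)$ on we have $S=O(n)$ and $\mathcal D\Psi_\Lambda\le-c\Psi_\Lambda$ for a constant $\Lambda$. Fix a small constant $a$. After a further constant time, $b\le\Psi_\Lambda\le an$, except with probability $\delta/8$.

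From then on consider $W=S-m$. The tree is optimal if $W=0$. An accepted mutation does not increase $v$. The quantity $S-v$ increases only when a draw yields a variable of the current intermediate tree, which has probability at most $(v+K)/n$. At least $W$ leaves can be removed by an accepted single deletion. So the expected change of $W$ in an iteration is at most
$$\frac{Cv}n-\frac W{3e(W+m)} .$$
For $W\ge m$ this is at most $-1/(12e)$, since $v\le m+an$. For $1\le W<m$ it is at most $-1/(12em)$, since $v\le2m$ and $m^2=o(n)$.

By concavity, $W+m\min\{W,m\}$ decreases by at least $1/(12e)$ in expectation while it is positive. It starts at $O(n)$, so Theorem 3 bounds the expected number of remaining iterations by $O(n)$. Markov's inequality completes the proof. □

## 6. Limiting the Tree Size

The long runtimes in Theorem 12 are caused by bloat, and a size limit removes them.

**Theorem 15.** *Suppose that offspring with more than $T_{\max}$ leaves are rejected, where $2n\le T_{\max}=O(n)$. Then RLS-GP and the (1+1) GP solve $\mathrm{AND}_{n,m}$ in expected $O(n\log n)$ iterations, for every $m$.*

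*Proof.* In phases I and II, a given absent variable is added, without losing another variable, with probability at least $1/(6en)$. If the tree is not full, a single insertion does this. If it is full, at least half of its leaves are not singletons, and a single substitution does it. By Observation 2, phase I therefore lasts at most $\sum_{i=1}^n6en/i$ iterations in expectation, and phase II at most $6en$.

The proof of Lemma 6(a) uses only $E(K^2)=O(1)$ and the acceptance of single deletions, so it remains valid under the limit. In phase III it gives $\mathcal D\Psi_\Lambda\le-c\Psi_\Lambda$ for a constant $\Lambda$. Since $1\le\Psi_\Lambda=O(n)$ until the optimum is found, Theorem 3 bounds the expected length of this phase by $O(n\log n)$. □

## 7. Conclusion

We have determined the runtime of RLS-GP and the (1+1) GP on conjunctions of every length, and the size of the programs they evolve for $\mathrm{AND}_n$. Table 1 compares these results with the earlier statements.

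| Quantity | Stated by LO | This paper, both algorithms |
|---|---|---|
| Size, $k=0$ | $\Theta(n)$ for the (1+1) GP | $n\ln\ln n+O(n)$ |
| Time, $1\le k\le k^*$ | $O(n\log n)$† | $\Theta\bigl(n\sqrt k\log n\,(1+\log k/\log\log n)\bigr)$ |
| Time, $k^*<k<n/2$ | $O(n\log n)$† | $\Theta\bigl((n^2/k)\log(2k/k^*)\bigr)$ |
| Time, $k\ge n/2$ | $O(n\log n)$† | $\Theta(n\log(m+1))$ |
| Expected time, $2n\le T_{\max}=O(n)$ | not treated | $O(n\log n)$ |

Table 1: Bounds for the complete truth table, with $k=n-m$. Runtimes without a size limit hold in the sense of Theorem 12. † For RLS-GP only; the (1+1) GP was left open.

Local and global mutation have the same asymptotic performance on these problems. What decides the runtime is the number of irrelevant variables. A few are removed before the tree grows much, and many cause enough rejected insertions to keep the tree small. The hardest instances lie in between.

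Our analysis is restricted to the complete truth table. It remains open whether a size limit is needed for $\mathrm{AND}_{n,m}$ with sampled training sets, and how fast unrestricted trees grow when the function set also contains OR.
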